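# Optimal Non-Convex Rates for Federated Learning with Probabilistic Client Sampling When All Clients Compute

Claude

*Autonomous unpublished manuscript*

***Abstract*—In wireless Federated Learning (FL) with norm-aware sampling, every client computes in every round, but only a few upload. In the convergence bound of Xu, Liang, Boudreau, and Sokun for this setting, the inverse sampling probabilities enter the leading $T^{-1/2}$ term. We show that filtering the uploads confines them to terms of order $T^{-2/3}$ and $T^{-1}$, with the same per-round resources and under weaker assumptions. We then determine the minimax number of rounds for an upload budget, up to a constant factor for a bounded number of client types and up to logarithms for general data ratios and gradient bounds. The lower bound covers all randomized protocols, including those that select clients using reported gradient norms. It also shows that methods that discard the work of unsampled clients need $\Omega(\varepsilon^{-4})$ rounds, whereas $\Theta(\varepsilon^{-3})$ is optimal in large systems.**

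## I. Introduction

In Federated Learning (FL), a server and $N$ clients train a model while the data stay on the clients [1]. A wireless server can reach all clients with one broadcast, but the uplink carries only a few model-sized messages per round. The server therefore samples client $n$ in round $t$ with some probability $q_t^n$.

Xu et al. [2] analyzed `FedAvg` with such sampling. For $\beta$-smooth losses, data ratios $p_n$, second-moment bounds $G_n^2$, initial gap $\Delta$, and $L$ local steps of size $\eta$, their Theorem 1 bounds $\frac1T\sum_t\mathbb E\|\nabla f(w_t)\|^2$ by

$$\frac{2\Delta}{\eta TL}+\frac{\eta^2\beta^2(L-1)(2L-1)}{6}\sum_np_nG_n^2+\frac{\beta\eta}{T}\sum_{t,n}\frac{p_n}{q_t^n}\sum_{i=0}^{L-1}\mathbb E\|g_n(w_{t,i}^n)\|^2.\tag{1}$$

Their PCSPA scheduler is built on (1). In each round, all clients compute and report a gradient norm, and at most $m$ of them upload in expectation.

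Other analyses remove the bounded-gradient assumption [3], optimize norm-aware probabilities [4], or dispense with bounded heterogeneity [5]. Control variates reduce the effect of heterogeneity [6], [7]. None of these methods uses the gradients of unsampled clients, so noise is averaged over $m$ clients instead of $N$.

Work on gradient compression offers a partial remedy. Error feedback with momentum [8] attains the full-participation leading term, but its overhead grows with $N/m$ when the compressor is client sampling. Momentum is combined with unbiased compression in [9], [10], and [11] finds the optimal time complexity for identical local losses. Variance reduction attains $\varepsilon^{-3}$ complexity [12], [13], but requires exact or mean-squared smooth stochastic gradients, which [2] does not assume. The lower bounds in [14]–[16] count oracle calls, and do not determine how many uploads are needed when all clients compute and report.

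Our contributions are the following.

- We give an algorithm whose sampling error is quadratic in the step size, whereas it is linear in (1). The analysis allows unequal clients and time-varying probabilities that depend on the current gradients.
- We characterize the minimax round complexity under an upload budget. The bounds match within a factor $O(J^2)$, where $J$ is the number of client types.
- We prove that the change of algorithm is necessary. No analysis or sampling rule gives the new rate for `FedAvg`.

Section II presents the algorithm and its convergence bound. Section III establishes optimality, Section IV compares the result with earlier rates, and Section V concludes.

## II. FL with Probabilistic Sampling of Filtered Updates

We minimize $f=\sum_{n=1}^Np_nf_n$ over $\mathbb R^d$, where $p_n>0$, $\sum_np_n=1$, and $f(w_0)-\inf f\le\Delta$.

Fix any partition of the clients into groups; a single group is allowed. Group $A$ has weight $P_A=\sum_{n\in A}p_n$ and parameters

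$$1/T\le\alpha_A\le1/2,\qquad0<\gamma_A\le\alpha_A,\qquad\mu_A=\sqrt{\alpha_A\gamma_A}.$$

Also fix a deterministic reference schedule $\bar q_t^n\in(0,1]$. The actual probabilities $q_t^n\in(0,1]$ may depend on the whole history, including the current channels and messages. Given that history, the sampling indicators $a_t^n$ are independent Bernoulli$(q_t^n)$ variables.

---

**Algorithm 1: FL WITH FILTERED UPDATES**

**Input:** $w_0$, $\eta$, $L$, $T$, group parameters, reference schedule.
**Output:** $\{w_t\}_{t=0}^{T-1}$.

*Warm-up ($2T$ rounds):*

1. During $T$ rounds, client $n$ averages $LT$ stochastic gradients at $w_0$ and stores the result as $u_{-1}^n=c_0^n$.
2. During $T$ further rounds, clients are sampled independently according to $\bar q$ and upload $c_0^n$. The server sets $v_{-1}^A=c_0^A$ to the average over these rounds of $\sum_{\text{sampled }n\in A}p_nc_0^n/\bar q_t^n$.

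*For each round $t=0,\dots,T-1$:*

3. The server broadcasts $w_t$. Each client $n\in A$ averages $L$ stochastic gradients at $w_t$ into $g_t^n$ and sets
$$u_t^n=(1-\alpha_A)u_{t-1}^n+\alpha_Ag_t^n,\qquad y_t^n=u_t^n-c_t^n,\qquad c_{t+1}^n=(1-\gamma_A)c_t^n+\mu_Ay_t^n.$$
4. The sampled clients upload $y_t^n$, and the server forms $\hat y_t^A=\sum_{n\in A}p_na_t^ny_t^n/q_t^n$.
5. The server sets
$$v_t^A=(1-\alpha_A)v_{t-1}^A+\alpha_A(c_t^A+\hat y_t^A),\qquad c_{t+1}^A=(1-\gamma_A)c_t^A+\mu_A\hat y_t^A,$$
and $w_{t+1}=w_t-\eta v_t$, where $v_t=\sum_Av_t^A$.

---

The average $u_t^n$ suppresses gradient noise before sampling can amplify it. Subtracting $c_t^n$ removes the slowly varying part of the message, and the leak $\gamma_A$ makes old sampling errors decay. These ingredients come from client momentum [8], gradient-difference compression [17], and leaky predictive coding [18]. The choice $\mu_A^2=\alpha_A\gamma_A$ balances their errors.

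**Assumption 1** (Smoothness)**.** *Every $\nabla f_n$ is $\beta$-Lipschitz.*

**Assumption 2** (Unbiasedness)**.** *Each oracle call uses fresh independent randomness and returns $g_n(w)$ with $\mathbb E[g_n(w)]=\nabla f_n(w)$.*

**Assumption 3** (Noise and heterogeneity)**.** *For all $w$ and $n$,*

$$\mathbb E\|g_n(w)-\nabla f_n(w)\|^2\le\sigma_n^2,\qquad\|\nabla f_n(w)\|\le\zeta_n+\|\nabla f(w)\|.$$

**Remark 1.** *The condition $\mathbb E\|g_n\|^2\le G_n^2$ of [2] implies Assumption 3 with $\sigma_n=\zeta_n=G_n$. The bounded variance and divergence conditions of [3] also imply it.*

Let $\pi_t^n=p_n^2(1/\bar q_t^n-1)$, and let $Q_A>0$ be an upper bound on $\max_t\sum_{n\in A}\pi_t^n$. Define

$$W_A=\sum_{n\in A}\frac{p_n^2\sigma_n^2}{L},\qquad V_A=\frac1T\sum_t\sum_{n\in A}\frac{\pi_t^n\sigma_n^2}{L},\qquad Z_A=\frac1T\sum_t\sum_{n\in A}\pi_t^n\zeta_n^2.$$

The realized sampling variance and the warm-up error are

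$$X_A=\frac1T\sum_t\sum_{n\in A}\mathbb E\Big[p_n^2\Big(\frac1{q_t^n}-1\Big)\|y_t^n\|^2\Big],\qquad E_0=\sum_A\mathbb E\Big\|c_0^A-\sum_{n\in A}p_nc_0^n\Big\|^2.$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\beta\eta\sum_AP_A/\alpha_A\le1/8$.*

*(a) For every sampling rule,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2\le\frac{2\Delta}{\eta T}+4E_0+\sum_A\alpha_A(4W_A+16X_A).\tag{2}$$

*(b) Suppose that in every round $\sum_A\alpha_A\sum_{n\in A}p_n^2\|y_t^n\|^2/q_t^n$ is at most its value at $q_t=\bar q_t$. Suppose also that*

$$\beta^2\eta^2\sum_A\frac{Q_A}{\gamma_A}\le\frac1{768},\qquad\sum_A\gamma_AQ_A\le\frac1{192}.\tag{3}$$

*Then the left side of (2) is at most*

$$\frac{4\Delta}{\eta T}+\sum_A\Big(8\alpha_AW_A+392\alpha_A^2V_A+96\gamma_AZ_A+\frac{16Z_A+32Q_A\beta\Delta}{T}\Big).\tag{4}$$

*Proof.* For a random sequence $x$, write $\|x\|_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|x_t\|^2$. If $x_t=(1-\lambda)x_{t-1}+z_t$ with $x_{-1}=0$ and $0<\lambda\le1$, summing the geometric weights gives

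$$\|x\|_T\le\|z\|_T/\lambda,\qquad\text{and}\qquad\|x\|_T^2\le\|z\|_T^2/\lambda\ \text{ if the }z_t\text{ are orthogonal in }L^2.\tag{5}$$

Within a group we drop the subscript $A$. Define the filter $\Phi$ by $(\Phi x)_{-1}=x_{-1}$ and $(\Phi x)_t=(1-\alpha)(\Phi x)_{t-1}+\alpha x_t$. It forms convex combinations, and $\|\Phi x\|_T\le\|x\|_T$ when $x_{-1}=0$.

Set $w_{-1}=w_0$, $\nabla_t^n=\nabla f_n(w_t)$, $\nabla_t^A=\sum_{n\in A}p_n\nabla_t^n$, and $\nabla_t=\nabla f(w_t)$. Let $\delta_t=\beta\|w_t-w_{t-1}\|$ and $\delta_{-1}=0$, so that $\|\delta\|_T\le\beta\eta\|v\|_T$. In (a) we may assume $X_A<\infty$. In both parts, all second moments below are then finite by induction on $t$.

*Step 1: Gradient noise.* Write $u^n=s^n+\nu^n$ with $s^n=\Phi\nabla^n$, and let $\nu^A=\sum_{n\in A}p_n\nu^n$. Oracle errors are orthogonal across calls. Since $1/T\le\alpha$ and $(1-\alpha)^2\alpha+\alpha^2\le\alpha$, induction from $t=-1$ gives

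$$\mathbb E\|\nu_t^n\|^2\le\alpha\sigma_n^2/L,\qquad\mathbb E\|\nu_t^A\|^2\le\alpha W_A.\tag{6}$$

*Step 2: The server's error.* Let $\xi_t=\hat y_t^A-\sum_{n\in A}p_ny_t^n$, with $\xi_{-1}=0$. These errors are orthogonal across rounds and groups, and $\|\xi\|_T^2=X_A$.

The mismatch $e_t=c_t^A-\sum_{n\in A}p_nc_t^n$ obeys $e_{t+1}=(1-\gamma)e_t+\mu\xi_t$. Split it into $e_t'=(1-\gamma)^te_0$ and $e_t''=e_t-e_t'$, with $e_{-1}'=e_0$ and $e_{-1}''=0$. Since $c_t^A+\hat y_t^A=\sum_{n\in A}p_nu_t^n+e_t+\xi_t$, we have

$$v^A-\nabla^A=(\Phi^2\nabla^A-\nabla^A)+\Phi\nu^A+\Phi e'+\Phi(e''+\xi).\tag{7}$$

The lag $x=\Phi\nabla^A-\nabla^A$ satisfies $x_t=(1-\alpha)(x_{t-1}+\nabla_{t-1}^A-\nabla_t^A)$. The first term of (7) equals $\Phi x+x$, so its norm is at most $2P_A\|\delta\|_T/\alpha$.

By (5), $\|e''\|_T^2\le\mu^2X_A/\gamma=\alpha X_A$ and $\|\Phi\xi\|_T^2\le\alpha X_A$. Each of the last three terms of (7) is orthogonal across groups. Summing over groups gives

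$$\|v-\nabla\|_T^2\le\tfrac14\|v\|_T^2+4\sum_A\alpha_AW_A+4E_0+16\sum_A\alpha_AX_A.$$

*Step 3: Descent.* Smoothness gives

$$f(w_{t+1})\le f(w_t)-\tfrac\eta2\|\nabla_t\|^2-\tfrac\eta2(1-\beta\eta)\|v_t\|^2+\tfrac\eta2\|v_t-\nabla_t\|^2.$$

We sum over $t$ and use Step 2 and $\beta\eta\le1/16$ to obtain

$$\|\nabla\|_T^2+\tfrac12\|v\|_T^2\le\frac{2\Delta}{\eta T}+4E_0+\sum_A\alpha_A(4W_A+16X_A).\tag{8}$$

This proves (a).

*Step 4: Size of the messages.* The message $y^n$ is linear in $u^n=s^n+\nu^n$, and $c_{t+1}^n=(1-\gamma-\mu)c_t^n+\mu u_t^n$. These two coefficients are nonnegative and sum to at most one. By (6) and Minkowski's inequality, the part of $y_t^n$ due to $\nu^n$ has second moment at most $4\alpha\sigma_n^2/L$.

The part $x_t^n$ due to $s^n$ satisfies $x_0^n=0$ and

$$x_t^n=(1-\gamma-\mu)x_{t-1}^n+(s_t^n-s_{t-1}^n)+\gamma s_{t-1}^n.\tag{9}$$

Smoothness gives $\|s_t^n-s_{t-1}^n\|\le(\Phi\delta)_t$ and $\|s_t^n-\nabla_t^n\|\le(\Phi\delta)_t/\alpha$. Using Assumption 3 and $\gamma\le\alpha$, we get $\|x_t^n\|\le\gamma\zeta_n/\mu+h_t$, where $h_0=0$ and

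$$h_t=(1-\mu)h_{t-1}+(\Phi\delta)_t+(\Phi\delta)_{t-1}+\gamma\|\nabla_{t-1}\|.$$

This sequence is common to the whole group, and (5) gives $\|h\|_T\le(2\|\delta\|_T+\gamma\|\nabla\|_T)/\mu$. The hypothesis on the sampling rule and $\mu^2=\alpha\gamma$ now yield

$$\sum_A\alpha_AX_A\le\sum_A\Big(12\alpha_A^2V_A+3\gamma_AZ_A+\frac{24Q_A}{\gamma_A}\|\delta\|_T^2+6\gamma_AQ_A\|\nabla\|_T^2\Big).$$

Substitute this into (8). By (3), the last two terms contribute at most $\frac12\|v\|_T^2+\frac12\|\nabla\|_T^2$, which we move to the left side.

Finally, $\|\nabla_0\|^2\le2\beta\Delta$ implies $\mathbb E\|c_0^n\|^2\le2\zeta_n^2+4\beta\Delta+\sigma_n^2/(LT)$. Hence

$$E_0\le\frac1T\sum_A\Big(2Z_A+4Q_A\beta\Delta+\frac{V_A}T\Big).$$

Since $1/T\le\alpha_A$, (4) follows. □

**Corollary 1.** *With one group, any sampling rule as in Theorem 1(b), and suitable parameters,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2=O\bigg(\sqrt{\frac{\beta\Delta W}T}+(V+QZ)^{1/3}\Big(\frac{\beta\Delta}T\Big)^{2/3}+\frac{(1+Q)\beta\Delta+Z}T\bigg).\tag{10}$$

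*The first term does not depend on the sampling probabilities.*

*Proof.* Take $\eta=\alpha/(8\beta)$, $\gamma=12Q\alpha^2$, and

$$\alpha=\min\Big\{\frac1{2+48Q},\ \Big(\frac{\beta\Delta}{WT}\Big)^{1/2},\ \Big(\frac{\beta\Delta}{(V+QZ)T}\Big)^{1/3}\Big\}.$$

If $\alpha\ge1/T$, all conditions of Theorem 1 hold, and (4) gives (10). Otherwise keep $w_t=w_0$, for which $\|\nabla f(w_0)\|^2\le2\beta\Delta/(\alpha T)$ already satisfies (10). □

**Remark 2.** *The maximum in $Q$ can be replaced by a time average, as in (1), by skipping the rounds in which $\sum_n\pi_t^n$ exceeds twice its average. At least half of the rounds remain. Also, (2) has the same $1/q_t^n$ form as (1), so the per-round sampling and power problem of [2] applies with coefficients $p_n^2\|y_t^n\|^2$.*

## III. Optimal Round Complexity under a Sampling Budget

### A. Formulation and Result

A *protocol* runs for $T$ rounds with shared randomness. Each round has three phases:

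1. Every client makes $L$ adaptive oracle calls.
2. Every client sends an arbitrary $B$-bit report.
3. The server selects a set $S_t$ of clients, which may upload anything they know.

Downlink communication is unrestricted. The budget is $\mathbb E\sum_t|S_t|\le mT$ for an integer $m\in[1,N]$. The number $B$ may depend on everything except $d$, so reports of floating-point norms are covered.

Let $T^*(\varepsilon)$ be the least $T$ such that, in every dimension, some protocol has the server output $\hat w$ with $\mathbb E\|\nabla f(\hat w)\|^2\le\varepsilon^2$ on all instances of Section II. A protocol is *forgetful* if a client erases its computations from every round in which it is not selected.

Partition the clients into $J$ *types*, within each of which $p_n$, $\sigma_n$, and $\zeta_n$ vary by at most a factor of two. Type $A$ has $k_A$ clients, weight $P_A$, and largest bounds $\sigma_A,\zeta_A$. Put $\Gamma=\beta\Delta/\varepsilon^2$, $H_A=\min\{k_A,P_A^2\zeta_A^2/\varepsilon^2\}$, and

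$$T_0=\Gamma+\max_A\bigg\{(1+P_A\Gamma)\Big(\frac{P_A^2\sigma_A^2}{k_AL\varepsilon^2}+\frac{P_A\sigma_A}{\varepsilon\sqrt{mL}}\Big)+\frac{P_A\Gamma\sqrt{H_A}+H_A}m\bigg\}.\tag{11}$$

Below, $\lesssim$ and $\gtrsim$ hide absolute constants only.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose that $\max_np_n\le1/2$ and $\varepsilon^2\le c\beta\Delta$. For every type, suppose that $\varepsilon\le c\zeta_A$, and that either $\sigma_A\le\zeta_A$ or $\varepsilon\le cP_A\zeta_A$. Then*

$$T_0\lesssim T^*(\varepsilon)\lesssim J^2T_0.$$

*The upper bound needs no reports and samples at most $m$ clients in expectation in each round. Every forgetful protocol with the same accuracy also requires*

$$T\gtrsim\max_A\,(1+P_A\Gamma)\frac{P_A^2\sigma_A^2}{mL\varepsilon^2}.\tag{12}$$

*The same conclusions hold with $\sigma_n=\zeta_n=G_n$ for the class $\mathbb E\|g_n\|^2\le G_n^2$ of [2], provided that $\beta\Delta\le\min_nG_n^2$.*

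For the class of [2], dyadic grouping gives $J\le(1+\log_2\frac{p_{\max}}{p_{\min}})(1+\log_2\frac{G_{\max}}{G_{\min}})$.

### B. Proof of the Upper Bound

Use the types as groups, with $q_t^n=\bar q_t^n=\min\{1,m/(Jk_A)\}$. Since $\sum_{n\in A}p_n^2\le2P_A^2/k_A$, we may take $Q_A=2JP_A^2/m$, and

$$W_A\le\frac{2P_A^2\sigma_A^2}{k_AL},\qquad V_A\le\frac{Q_A\sigma_A^2}L,\qquad Z_A\le Q_A\zeta_A^2.$$

For a large constant $C$, set

$$T=\lceil CJ^2T_0\rceil,\quad\beta\eta=\frac{8\Gamma}T,\quad\alpha_A=\max\Big\{8JP_A\beta\eta,\frac1T\Big\},\quad\gamma_A=768JQ_A\beta^2\eta^2.$$

For a type with $H_A=k_A$, replace the leak by periodic synchronization, similarly to [19]. Let $\tau_A=\lceil Jk_A/m\rceil$, $\gamma_A=0$, and $\mu_A=\sqrt{\alpha_A/\tau_A}$. Before steps $0,\tau_A,2\tau_A,\dots$, collect all $c_t^n$ of this type and reset $c_t^A=\sum_{n\in A}p_nc_t^n$. At step $0$, also reset $v_{-1}^A=c_0^A$.

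For such a type, $e'=0$ and each $\xi_t$ enters fewer than $\tau_A$ of the mismatches. Thus $\|e''\|_T^2\le\mu_A^2\tau_AX_A=\alpha_AX_A$, as in Step 2. The last term of (9) vanishes. The proof of Theorem 1 therefore applies with this type contributing $Q_A\tau_A$ to the first sum in (3), nothing to the second, and only its $W_A$ and $V_A$ terms to (4).

We have $\beta\eta\le8/(CJ^2)$. For a synchronized type,

$$\beta^2\eta^2Q_A\tau_A\le2J^2\beta^2\eta^2\Big(1+\frac{P_A^2k_A}{m^2}\Big)\le\frac{128}{C^2J^2}.$$

All parameter conditions follow for large $C$.

The first term of (4) equals $\varepsilon^2/2$. Moreover,

$$\alpha_A\lesssim\frac{J(1+P_A\Gamma)}T,\qquad\gamma_AZ_A\lesssim\frac{J^3P_A^4\zeta_A^2\Gamma^2}{m^2T^2}.$$

By (11), each remaining term of each type is $O(\varepsilon^2/(CJ))$. A uniformly random iterate thus has the required accuracy.

Synchronization takes at most $mT+J\max_AH_A$ uploads. Sending them $m$ at a time adds at most $2T+J\max_AH_A/m\le3T$ rounds. The total is at most $6T$ rounds. □

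### C. Hard Instances

We use the chain principle of [14], a smooth cutoff in the style of [15], and the gated hidden directions of [16]. The additional task is to separate what the clients know from what they have uploaded, in the presence of reports.

Take $k$ disjoint *teams* of clients, each of weight at least $P/(2k)$, where $P\le1$. For a team member $n$, let $b_n$ be the reciprocal of $k$ times its team's weight, so that $b_n\le2/P$.

Let $\theta_1,\dots,\theta_K$ and all vectors denoted by $\chi$ be independent $\mathcal N(0,I_D/D)$. There are two versions of the instance.

- *Heterogeneous*, with $2\le h\le k$. Team $i$ holds $Y_j^i=\theta_j+\sqrt h\,(\chi_j^i-\frac1k\sum_{i'}\chi_j^{i'})$.
- *Noisy*, with $h=1$. Every team holds $Y_j^i=\theta_j$.

Set $\theta_j^n=b_nY_j^i$ for $n$ in team $i$, and $\theta_j^n=0$ outside the teams. Then $\sum_np_n\theta_j^n=\theta_j$. Call the draw *regular* if all $\|\theta_j\|\in[0.99,1.01]$ and all $\|\chi_j^i\|\le2$. This has probability tending to one as $D\to\infty$.

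Let $s(x)=\sqrt{1+\|x\|^2}$ and $\rho(x)=x/s(x)$. Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $x=(x_1,\dots,x_K)\in\mathbb R^{KD}$, put $\psi_0=1$ and

$$z_j=\langle\theta_j,\rho(x_j)\rangle,\qquad\psi_j=\phi(40z_j-31),\qquad\Lambda_j=1-\phi\Big(\sum_{i\ge j}\phi(40z_i-30)\Big).$$

Define

$$F=\sum_{j=1}^K\Big(\frac{s(x_j)}{128}-\psi_{j-1}(2+z_j)\Big),\qquad F_n=F-\sum_{j=1}^K\psi_{j-1}\Lambda_j\langle\theta_j^n-\theta_j,\rho(x_j)\rangle.\tag{13}$$

We also use a *single-link* instance with $K=1$:

$$F=1.1\,s(x)-\langle\theta_1,x\rangle,\qquad F_n=1.1\,s(x)-\langle\theta_1^n,x\rangle.\tag{14}$$

In both cases $F=\sum_np_nF_n$. Let $\operatorname{prog}(x)$ be the largest $j$ with $z_j>3/4$, or $0$ if there is none. Let $\ell_n=\sqrt h/P$ for team members and $\ell_n=1$ otherwise.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ such that (i) and (ii) hold for regular draws, and (iii) holds for all draws.*

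*(i) $F(0)-\inf F\le4K$, $\|\nabla F\|\le C_0\sqrt K$, and $\|\nabla F_n-\nabla F\|\le C_0\ell_n$. The function $F_n$ is $C_0\ell_n$-smooth in (13) and $C_0$-smooth in (14).*

*(ii) If $\operatorname{prog}(x)<K$, then $\|\nabla F(x)\|\ge1/2000$.*

*(iii) If $\operatorname{prog}(x)<j$, then $\nabla F_n(x)$ is determined by $x$, the vectors of the blocks before $j$, and $\theta_j^n$. The last of these is not needed if $\operatorname{prog}(x)<j-1$.*

*Proof.* For (14), parts (i) and (iii) are immediate, and (ii) follows from $\langle\theta_1,-\nabla F\rangle\ge0.99^2-1.1\cdot\frac34>0.15$. Now consider (13).

(i) The gap bound follows from $s\ge1$ and $|z_j|\le1.01$. The map $\rho$ and its first two derivatives are bounded independently of $D$. Hence $\nabla F$ has bounded blocks, and $\nabla^2F$ is block tridiagonal with bounded blocks.

The $j$-th summand of $F_n-F$ vanishes with all its derivatives unless $z_i<31/40$ for all $i\ge j$, and either $j=1$ or $z_{j-1}>31/40$. At most one $j$ qualifies at any point.

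Since $\|\theta_j^n-\theta_j\|\le12\ell_n$, it remains to bound the derivatives of $\Lambda_j$. They vanish unless $\Sigma=\sum_{i\ge j}\phi(40z_i-30)<1$. In that case, $(\phi')^2\le2\|\phi''\|_\infty\phi$ gives $\|\nabla\Sigma\|^2\lesssim\Sigma<1$, and $\nabla^2\Sigma$ is block diagonal with bounded blocks.

(ii) Let $j$ be the first index with $z_j<4/5$, so that $\psi_{j-1}=1$. Dropping this index, the $j$-th block of $\nabla F$ is

$$\frac\rho{128}-\frac as(I-\rho\rho^\top)\theta\qquad\text{for some }a\ge1.$$

The matrix $(I-\rho\rho^\top)/s$ has smallest eigenvalue $s^{-3}$. If $s\le4$, the block therefore has norm at least $0.99/64-1/128>1/2000$.

If $s>4$, pair the block with $\rho-\theta$, whose norm is at most $2.01$. We have

$$\langle\theta-z\rho,\rho-\theta\rangle=\frac z{s^2}+z^2-\|\theta\|^2\le0,\qquad\langle\rho,\rho-\theta\rangle\ge\frac{15}{16}-\frac45.$$

The first inequality uses $|z|\le\|\theta\|$ when $z\le0$, and $z<4/5$ otherwise. The norm of the block is thus at least $0.1375/(128\cdot2.01)>1/2000$.

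(iii) For $i\ge j$, both $\psi_i$ and $\phi(40z_i-30)$ vanish with their gradients. In particular, $\Lambda_j=1$ and $\nabla\Lambda_j=0$. The two remaining occurrences of $\theta_j$ cancel and leave $-\psi_{j-1}(2+\langle\theta_j^n,\rho(x_j)\rangle)$. Its gradient is zero when $z_{j-1}\le3/4$. □

In the heterogeneous version the oracle is exact. In the noisy version, a team member's call at progress $j-1<K$ returns $\nabla F_n$ with $\theta_j^n$ replaced by $b_n(\theta_j+\sqrt M\chi)$, using a separate $\chi$ for each call and block. All other calls are exact. The expression in the proof of (iii) shows that this oracle is unbiased, with variance at most $C_0^2M/P^2$ after enlarging $C_0$.

A team member's call at progress $j-1$ *carries an observation* of $\theta_j$, namely $Y_j^i$ or $\theta_j+\sqrt M\chi$. Let $r_0=h/2$ in the heterogeneous version and $r_0=M$ in the noisy version.

**Lemma 2.** *Let $e$, with $\|e\|\le1$, be a function of a fixed set of $r\le r_0$ distinct observations of $\theta_j$ and of randomness independent of block $j$. Then $\Pr(\langle\theta_j,e\rangle>3/4)=O(1/D)$.*

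*Proof.* For $r=0$, apply Chebyshev's inequality. Otherwise, the mean $\bar Y$ of the observations equals $\theta_j$ plus independent Gaussian noise of covariance $\omega I_D/D$. Here $\omega=h(1/r-1/k)\ge1$ or $\omega=M/r\ge1$.

By exchangeability, $\theta'=\theta_j-\bar Y/(1+\omega)$ is uncorrelated with every observation, and hence independent of them. Thus $\mathbb E\langle\theta',e\rangle^2\le1/D$. Also, $\|\bar Y/(1+\omega)\|^2$ has mean at most $1/2$ and variance $O(1/D)$. Since $1/\sqrt2<3/4$, Chebyshev's inequality finishes the proof. □

Order the queries by round, then by client, then by local index. Treat the output as a last query, made by the server in round $T+1$.

An earlier call is *visible* to a query if the same client made it, or if its client uploaded between the call and the query. For forgetful protocols, only the querying client's calls in the current round and calls uploaded in their own round are visible. Both relations are transitive.

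**Lemma 3.** *With probability tending to one as $D\to\infty$, the following holds for every $j$ and every query $x$. If all earlier queries have progress below $j$ and $z_j(x)>3/4$, then the calls visible to $x$ carry more than $r_0$ distinct observations of $\theta_j$.*

*Proof.* Fix $j$ and the position of the query. A *guess* specifies all reports, all sets $S_t$, and which visible calls carry observations of $\theta_j$. The number of guesses is finite and independent of $D$.

For a fixed guess, replay the visible calls in order, using the guessed reports and selections. By transitivity, no other oracle answers are needed. Answer these calls by the formulas of Lemma 1(iii), and return zero if the guess is inconsistent.

The replayed query depends only on the guessed observations, the shared randomness, and the vectors of the other blocks. It equals the true query whenever the guess is correct and all earlier progress is below $j$.

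Apply Lemma 2 with $e=\rho(x_j)$ to the replayed query of every guess with at most $r_0$ distinct observations. A union bound over guesses, positions, and $j$ completes the proof. □

### D. Proof of the Lower Bound

*Scaling.* Let $\kappa=4000\varepsilon$ and $K=\lfloor P\beta\Delta/(4C_0\kappa^2\sqrt h)\rfloor$. Use (13) if $K\ge1$, and otherwise use (14) with $K=1$. In either case,

$$1+P\Gamma/\sqrt h\lesssim K\lesssim\Gamma.$$

Set $w_0=0$, $\lambda=\Delta/(4\kappa K)$, and $f_n(w)=\kappa\lambda F_n(w/\lambda)$, with the oracle scaled accordingly. For small $c$, Lemma 1 shows that regular draws are $\beta$-smooth and have gap at most $\Delta$. They satisfy Assumption 3 provided that

$$C_0\kappa\ell_n\le\zeta_n\ \text{ for all }n,\qquad C_0\kappa\sqrt M/P\le\sigma_n\ \text{ for noisy team members}.\tag{15}$$

*Counting.* On such a draw, $\|\nabla f\|\ge2\varepsilon$ wherever the progress is below $K$. Two applications of Markov's inequality show that, with probability at least $1/2$, the output has progress $K$ and there are at most $4mT$ uploads. For large $D$, we may therefore fix an outcome with these two properties on which the conclusion of Lemma 3 holds.

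Let $t_j$ be the round of the first query with progress at least $j$, and let $t_0=1$. That query has progress exactly $j$, because no observation of a later block exists yet. Put $R_j=t_j-t_{j-1}$, and let $U_j$ count the uploads in rounds $t_{j-1},\dots,t_j-1$. Then

$$\sum_jR_j\le T,\qquad\sum_jU_j\le4mT.$$

The observations of $\theta_j$ visible to that query come from at most $U_j+1$ clients and at most $R_j+1$ rounds.

*The term $\Gamma$.* In the heterogeneous version, Lemma 3 gives $U_j+1>h/2\ge1$. Hence $U_j\ge1$, which implies

$$R_j\ge1,\qquad U_j\ge h/4.\tag{16}$$

Since $\max_np_n\le1/2$, the clients can be split into two teams of weight at least $1/4$. Taking $k=h=2$ and $P=1$ gives $T\ge K\gtrsim\Gamma$.

*The heterogeneity terms.* Let each client of type $A$ be its own team, with $P=P_A$ and $k=k_A$. Take

$$h=\min\{k,(P\zeta_A/(2C_0\kappa))^2\},$$

which is within a constant factor of $H_A$. If $h\ge2$, then (15) holds, and (16) gives

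$$4mT\ge Kh/4\gtrsim H_A+P_A\Gamma\sqrt{H_A}.$$

If $h<2$, these terms of (11) are $O(\Gamma)$ and are already covered.

*The noise terms.* If $\varepsilon>cP_A\zeta_A$, then $\sigma_A\le\zeta_A$, so the noise terms of type $A$ in (11) and (12) are $O(\Gamma)$. Otherwise, use the noisy version with the same teams and $M=(P\sigma_A/(2C_0\kappa))^2$, which satisfies (15). Lemma 3 gives

$$L\min\{k,U_j+1\}(R_j+1)>M.$$

We sum over $j$ directly for the bound $k$. For the bound $U_j+1$, we take square roots and apply the Cauchy–Schwarz inequality. This yields

$$T+K\ge\frac{KM}{kL},\qquad(4mT+K)(T+K)\ge\frac{K^2M}L.$$

Since $K\lesssim\Gamma\lesssim T$ and $K\gtrsim1+P_A\Gamma$, these are the two noise terms of (11).

For a forgetful protocol, Lemma 3 gives $L(U_j+1)>M$. Hence $4mT+K\ge KM/L$, which proves (12).

*The class of [2].* The upper bound follows from Remark 1. For the lower bound, run the construction with $\sigma_n=\zeta_n=G_n/3$ and gap $\Delta/(3C_0)$, decreasing $c$ if necessary. Then

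$$\|\nabla f\|^2\le C_0^2\kappa^2K\le\beta\Delta/12\le G_n^2/9,$$

so $\mathbb E\|g_n\|^2\le(2G_n/3)^2+G_n^2/9\le G_n^2$. This completes the proof of Theorem 2. □

## IV. Comparison with Existing Rates

### A. Equal Data Ratios and Bounds

For $N\ge2$ clients with equal weights and common $\sigma$ and $\zeta$, Theorem 2 reads

$$T^*(\varepsilon)=\Theta\bigg(\frac{\beta\Delta}{\varepsilon^2}\Big(1+\frac{\sigma^2}{NL\varepsilon^2}+\frac\sigma{\varepsilon\sqrt{mL}}+\frac{\sqrt H}m\Big)+\frac Hm\bigg),\qquad H=\min\Big\{N,\frac{\zeta^2}{\varepsilon^2}\Big\}.$$

With the other parameters fixed, this is $\Theta(\varepsilon^{-3})$ for all $N\ge1/\varepsilon$.

- **The bound of [2].** With $q_t^n=m/N$ and second moments $G^2$, the tuned leading term of (1) has order $G\sqrt{\beta\Delta N/(mT)}$. The leading term of (10) is smaller by a factor of order $N\sqrt{L/m}$.
- **Forgetful methods.** By (12), the methods in [2]–[7] need $\Omega(\beta\Delta\sigma^2/(mL\varepsilon^4))$ rounds in the worst case, whatever their step sizes and sampling rules.
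- **Error feedback.** With client sampling as the compressor, the bound of [8] contains $N\beta\Delta/(m\varepsilon^2)$. At $N=\varepsilon^{-2}$, this exceeds the optimum by a factor of order $1/\varepsilon$.
- **Known special cases.** The two noise terms have counterparts for compression with identical losses [11]. The terms with $H=N$ correspond to the noiseless finite-sum complexity [12], [16]. Theorem 2 treats noise and heterogeneity together, and its lower bound holds even when all clients compute and report.

### B. Unequal Data Ratios and Bounds

In (11), type $A$ enters the $\varepsilon^{-4}$ term through $P_A^3\sigma_A^2/(k_AL)$. This is smaller, by a factor of order $P_A$, than its contribution $W_A$ to the variance of a full-participation gradient. A type with a small data ratio contributes a slowly changing part of $\nabla f$, so Algorithm 1 can average its noise over a longer window.

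## V. Conclusion

When all clients compute, filtered updates remove the sampling probabilities from the leading term of the non-convex convergence bound. The resulting round complexity is optimal within a factor $O(J^2)$, and neither local steps nor norm-aware selection can improve it further in the worst case. The lower bound concerns high-dimensional models and counts rounds and uploads. Removing the factor $J^2$ and determining the optimal wall-clock time under fading and power constraints remain open.
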